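\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bs}{{\bar{\sigma}}}

\title[Error bounds for Kalman filters under uncertainty]{A short proof of the error bounds for deterministic Kalman filters under uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kunisch and Schr\"oder introduced three state estimators for linear time-invariant systems with uncertain dynamics and noise covariances. They bounded the distance of each estimator to the Kalman filter of the true model by the mean deviation of the uncertain matrices from the true ones. We give a short, self-contained proof of these bounds. It writes the filter in terms of one matrix exponential and applies the mean value theorem. The time horizon is finite, and the constant is independent of the number of models as long as their matrices, and the inverses of their initial and output covariances, obey a common bound. An example shows that some restriction of this kind is necessary.
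\end{abstract}

\maketitle

\section{Introduction}

This note concerns state estimation on a finite interval for the system
\begin{equation*}
\begin{aligned}
\dot x(t) &= A_\sigma x(t)+Bv(t), \qquad x(0)=x_0+\eta,\\
y(t) &= Cx(t)+\mu(t), \qquad\quad t\in(0,T).
\end{aligned}
\end{equation*}
The matrices $B\in\R^{n,m}$ and $C\in\R^{r,n}$, the vector $x_0\in\R^n$, and the output $y\in L^2(0,T;\R^r)$ are given. The unknown disturbances $\eta$, $v$, $\mu$ are weighted by positive definite covariance matrices $\Gamma_\sigma$, $R_\sigma$, $Q_\sigma$. The tuple $\cS_\sigma=(A_\sigma,\Gamma_\sigma,R_\sigma,Q_\sigma)$ depends on a parameter $\sigma$ with $N$ possible values, and the true value $\bs$ is hidden.

If $\bs$ were known, one would use its Kalman--Bucy filter $\xh_\bs$ \cite{KalB61}, which has a deterministic least squares interpretation \cite{Mor68,Wil04}. Kunisch and Schr\"oder \cite{KunS25} proposed three substitutes: the filter of the mean model, the mean of the filters, and the minimizer of the mean energy. Risk averse variants followed in \cite{KunS25b}. The main result of \cite{KunS25}, stated there as Propositions~4.7, 4.8, and 4.10, is that each of the three substitutes $\xh$ satisfies
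\begin{equation*}
\|\xh(t)-\xh_\bs(t)\|_{P_\bs(t)}\le c\;\E\big[\|\cS_\sigma-\cS_\bs\|_1\big],\qquad t\in[0,T].
\end{equation*}
Here $P_\bs$ is the precision matrix of the true filter. The constant $c$ depends on the data and on bounds for the family of models, but not on $N$. The proof in \cite{KunS25} passes to dual optimal control problems and compares their optimality systems, following a strategy from \cite{GutKR24}. It then compares the value functions, the Riccati solutions, and finally the filters.

General perturbation theory suggests a shorter route. One can subtract two Riccati equations and apply Gronwall's lemma, and then do the same for the filters; see \cite{KenH90} for the sensitivity of Riccati equations. One can also invoke differentiable dependence of differential equations on parameters. Both routes need a prior proof that the Riccati solution exists on $[0,T]$ and stays positive definite, followed by a stability argument for a nonlinear equation. Under controllability and observability, which are not assumed here, bounds that are uniform in time are known for perturbations of the initial covariance \cite{BisD18} and for regularized Riccati flows \cite{BisDP17}.

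The proof below compares no differential equations. Three differentiations give existence, positivity, and a closed formula for the filter. The coefficients in this formula are visibly smooth functions of the model, hence Lipschitz on compact convex sets, and the error bounds follow by averaging. The formula itself is not new. Linearizing a Riccati equation by a Hamiltonian system is known as Radon's lemma and appears in \cite{KalB61}, and the monotonicity argument we use for invertibility is standard in that theory; see \cite{Rei72,AboFIJ03}. The usefulness of explicit representations for sensitivity analysis is also noted in \cite{BisD18}. Our contribution is the observation that this one formula replaces Lemmas~4.1--4.6 of \cite{KunS25}.

Section~\ref{sec:KF} derives the formula, Section~\ref{sec:unc} recalls the estimators, and Section~\ref{sec:err} proves the bounds. The whole argument consists of Lemma~\ref{lem:formula}, Lemma~\ref{lem:lip}, and Theorem~\ref{thm:main}. Lemma~\ref{lem:energy} is a known fact that serves only to identify the third estimator.

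We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the order on symmetric matrices, and $\|\xi\|_M^2=\xi^\top M\xi$. For a tuple $\cS=(A,\Gamma,R,Q)$ we set $\|\cS\|_1=\|A\|+\|\Gamma\|+\|R\|+\|Q\|$. Other matrix norms would only change the constants.

\section{The Kalman filter}\label{sec:KF}

A \emph{model} is a tuple $\cS=(A,\Gamma,R,Q)\in\R^{n,n}\times\R^{n,n}\times\R^{m,m}\times\R^{r,r}$ with $\Gamma\succ0$, $R\succeq0$, and $Q\succ0$. With $W=BRB^\top$ and $G=C^\top Q^{-1}C$, its filter equations are
\begin{align}
\dot\Pi&=A\Pi+\Pi A^\top-\Pi G\Pi+W, & \Pi(0)&=\Gamma,\label{eq:ricc}\\
\dot{\xh}&=(A-\Pi G)\xh+\Pi C^\top Q^{-1}y, & \xh(0)&=x_0.\label{eq:filter}
\end{align}
The precision matrix is $P=\Pi^{-1}$. We write $\xh_\cS$ and $P_\cS$ when the model needs to be indicated.

\subsection{A closed formula}

Define $U(t),V(t)\in\R^{n,n}$ by
\begin{equation}\label{eq:UV}
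\begin{bmatrix}U(t)&V(t)\end{bmatrix}=\begin{bmatrix}I&\Gamma\end{bmatrix}e^{tH},
\qquad H=\begin{bmatrix}-A&W\\ G&A^\top\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:formula}
For every model and all $t\in[0,T]$, the matrices $U(t)$ and $V(t)$ are invertible. Equations \eqref{eq:ricc} and \eqref{eq:filter} have the unique solutions $\Pi(t)=U(t)^{-1}V(t)\succ0$ and
\begin{equation}\label{eq:formula}
\xh(t)=U(t)^{-1}x_0+\int_0^t U(t)^{-1}V(s)\,C^\top Q^{-1}\,y(s)\,\dd s.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:UV} we have $\dot U=-UA+VG$ and $\dot V=UW+VA^\top$. Hence
\begin{equation}\label{eq:mono}
\tfrac{\dd}{\dd t}(VU^\top)=UWU^\top+VGV^\top\succeq0,
\qquad\text{so}\qquad VU^\top\succeq\Gamma\succ0 .
\end{equation}
Thus $U$ and $V$ are invertible, and $\Pi:=U^{-1}V=U^{-1}(VU^\top)U^{-\top}$ is symmetric positive definite. It satisfies $\Pi(0)=\Gamma$ and
\begin{equation*}
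\dot\Pi=-U^{-1}\dot U\,\Pi+U^{-1}\dot V=(A-\Pi G)\Pi+W+\Pi A^\top .
\end{equation*}
This is \eqref{eq:ricc}, whose solution is unique because the right-hand side is locally Lipschitz. Finally, $\dot U=-U(A-\Pi G)$, so $U$ is an integrating factor for \eqref{eq:filter}. That is, for absolutely continuous $\xh$, equation \eqref{eq:filter} is equivalent to
\begin{equation*}
\tfrac{\dd}{\dd t}(U\xh)=VC^\top Q^{-1}y\quad\text{a.e.},\qquad (U\xh)(0)=x_0 .
\end{equation*}
Integration gives \eqref{eq:formula}.
\end{proof}

\subsection{The energy}

Let $R\succ0$. The energy $\mathcal V(t,\xi)$ of a state $\xi$ at time $t$ is the infimum of
\begin{equation*}
J(x,v)=\tfrac12\|x(0)-x_0\|_{\Gamma^{-1}}^2+\tfrac12\int_0^t\|v\|_{R^{-1}}^2+\|y-Cx\|_{Q^{-1}}^2\,\dd s
\end{equation*}
over all $x\in H^1(0,t;\R^n)$ and $v\in L^2(0,t;\R^m)$ with $\dot x=Ax+Bv$ and $x(t)=\xi$. For $t=0$ it is $\frac12\|\xi-x_0\|^2_{\Gamma^{-1}}$. The next identity is \cite[Lem.~2.5]{KunS25}. For completeness we prove it by completing squares, as in \cite{Wil04}.

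\begin{lemma}\label{lem:energy}
Let $R\succ0$ and $w=y-C\xh$. Then for all $t\in[0,T]$ and $\xi\in\R^n$,
\begin{equation*}
\mathcal V(t,\xi)=\tfrac12\|\xi-\xh(t)\|_{P(t)}^2+\tfrac12\int_0^t\|w\|_{Q^{-1}}^2\,\dd s .
\end{equation*}
\end{lemma}

\begin{proof}
For an admissible pair $(x,v)$ put $e=x-\xh$. Then $\dot e=Ae+Bv-\Pi C^\top Q^{-1}w$, and \eqref{eq:ricc} gives $\dot P=-PA-A^\top P+G-PWP$. Therefore
\begin{equation*}
\tfrac{\dd}{\dd s}\|e\|_P^2=\|v\|_{R^{-1}}^2-\|v-RB^\top Pe\|_{R^{-1}}^2+\|y-Cx\|_{Q^{-1}}^2-\|w\|_{Q^{-1}}^2 .
\end{equation*}
Integrating over $(0,t)$ shows that $J(x,v)$ equals the asserted value plus $\frac12\int_0^t\|v-RB^\top Pe\|_{R^{-1}}^2\,\dd s$. This term vanishes for $v=RB^\top P(x-\xh)$, where $x$ solves the linear equation $\dot x=Ax+WP(x-\xh)$ with $x(t)=\xi$.
\end{proof}

\section{Estimators for uncertain systems}\label{sec:unc}

\subsection{The family of models}

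Let $\Sigma$ be a set with $N$ elements, and let $\E$ denote the average over $\sigma\in\Sigma$. For each $\sigma$ let $\cS_\sigma$ be a model with $R_\sigma\succ0$, with filter $\xh_\sigma$, precision matrix $P_\sigma$, and energy $\mathcal V_\sigma$. The four matrices are independent random variables in \cite{KunS25}, but we do not need this.

For $\kappa\ge1$ consider the set of models
\begin{equation*}
\cK_\kappa=\big\{\cS:\ \|A\|\le\kappa,\ \ \kappa^{-1}I\preceq\Gamma\preceq\kappa I,\ \ 0\preceq R\preceq\kappa I,\ \ \kappa^{-1}I\preceq Q\preceq\kappa I\big\}.
\end{equation*}
It is compact and convex, and every finite family of models lies in some $\cK_\kappa$. A constant is \emph{independent of $N$} if it depends on the family only through $\kappa$. This makes explicit the convention of \cite{KunS25}, where the constants are built from maxima over the family. Remark~\ref{rem:example} shows that the dependence on $\kappa$ cannot be dropped.

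\subsection{The three estimators}

The first estimator $\xh_\E$ is the filter of the mean model, and the second estimator $\xh_\varnothing$ is the mean of the filters. The third, $\xh_{\mathrm E}(t)$, minimizes the mean energy $\xi\mapsto\E[\mathcal V_\sigma(t,\xi)]$. By Lemma~\ref{lem:energy} this function is a strictly convex quadratic with gradient $\E[P_\sigma(t)(\xi-\xh_\sigma(t))]$. Thus, as in \cite[Sec.~3]{KunS25},
\begin{equation}\label{eq:est}
\xh_\E=\xh_{\E[\cS_\sigma]},\qquad
\xh_\varnothing=\E[\xh_\sigma],\qquad
\xh_{\mathrm E}=\E[P_\sigma]^{-1}\,\E[P_\sigma\xh_\sigma].
\end{equation}

\section{Error analysis}\label{sec:err}

Throughout this section we set $\rho=\|x_0\|+\int_0^T\|y(s)\|\,\dd s$.

\subsection{Dependence on the model}

\begin{lemma}\label{lem:lip}
There are constants $\lambda\ge1$ and $L>0$, depending only on $\kappa$, $T$, $B$, and $C$, such that for all $\cS,\cS'\in\cK_\kappa$ and $t\in[0,T]$,
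\begin{equation*}
\lambda^{-1}I\preceq P_\cS(t)\preceq\lambda I
\qquad\text{and}\qquad
\|\xh_\cS(t)-\xh_{\cS'}(t)\|\le L\rho\,\|\cS-\cS'\|_1 .
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:UV}, the four matrices
\begin{equation*}
U(t)^{-1}V(t),\qquad V(t)^{-1}U(t),\qquad U(t)^{-1},\qquad U(t)^{-1}V(s)C^\top Q^{-1}
\end{equation*}
are built from $(s,t,\cS)$ by linear operations, products, inverses, and the matrix exponential. They are therefore continuously differentiable on the open set where $Q$, $U(t)$, and $V(t)$ are invertible. By Lemma~\ref{lem:formula} this set contains the compact convex set $[0,T]^2\times\cK_\kappa$. On the latter, all four are bounded and, by the mean value theorem, Lipschitz. The first two are $\Pi(t)$ and $P(t)$, which gives $\lambda$. The last two are the coefficients of $x_0$ and $y(s)$ in \eqref{eq:formula}, which gives $L$.
\end{proof}

\subsection{Worst case and expected errors}

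The following theorem contains Propositions~4.7, 4.8, and 4.10 of \cite{KunS25}.

\begin{theorem}\label{thm:main}
Suppose that $\cS_\sigma\in\cK_\kappa$ for all $\sigma\in\Sigma$, and let $c=\lambda^{5/2}L\rho$ with $\lambda$ and $L$ from Lemma~\ref{lem:lip}. Then each estimator $\xh\in\{\xh_\E,\xh_\varnothing,\xh_{\mathrm E}\}$ satisfies
\begin{equation}\label{eq:main}
\|\xh(t)-\xh_\bs(t)\|_{P_\bs(t)}\le c\;\E\big[\|\cS_\sigma-\cS_\bs\|_1\big]
\end{equation}
for all $t\in[0,T]$ and $\bs\in\Sigma$. The constant $c$ is independent of $N$, $t$, and $\bs$.
\end{theorem}

\begin{proof}
Fix $t$, omit it from the notation, and put $d=\E[\|\cS_\sigma-\cS_\bs\|_1]$. By convexity $\E[\cS_\sigma]\in\cK_\kappa$, so Lemma~\ref{lem:lip} gives
\begin{equation*}
\|\xh_\E-\xh_\bs\|\le L\rho\,\|\E[\cS_\sigma]-\cS_\bs\|_1\le L\rho\,d .
\end{equation*}
By \eqref{eq:est}, the other two estimators satisfy
\begin{equation*}
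\xh-\xh_\bs=\E[M_\sigma]^{-1}\,\E\big[M_\sigma(\xh_\sigma-\xh_\bs)\big],
\end{equation*}
with $M_\sigma=I$ and $M_\sigma=P_\sigma$, respectively. In both cases $\lambda^{-1}I\preceq M_\sigma\preceq\lambda I$, and hence
\begin{equation*}
\|\xh-\xh_\bs\|\le\lambda^2\,\E\big[\|\xh_\sigma-\xh_\bs\|\big]\le\lambda^2L\rho\,d .
\end{equation*}
The claim follows from $\|\cdot\|_{P_\bs}\le\lambda^{1/2}\|\cdot\|$.
\end{proof}

We also recover \cite[Cor.~4.11]{KunS25}.

\begin{corollary}\label{cor:mean}
Under the assumptions of Theorem~\ref{thm:main}, each of the three estimators satisfies, for all $t\in[0,T]$,
\begin{equation*}
\E_\bs\big[\|\xh(t)-\xh_\bs(t)\|_{P_\bs(t)}\big]\le c\;\E_\bs\big[\E_\sigma[\|\cS_\sigma-\cS_\bs\|_1]\big].
\end{equation*}
\end{corollary}

\begin{proof}
Average \eqref{eq:main} over $\bs$.
\end{proof}

This completes the proof of the error bounds. The remaining remarks are not needed for it.

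\begin{remark}
The constants can be made explicit. Enlarge $\kappa$ so that $\|B\|,\|C\|\le\kappa$, and put $M=2\kappa e^{2\kappa^3T}$ and $\ell=1+\kappa^4T$. On $\cK_\kappa$ we have $\|H\|\le2\kappa^3$ and $\|H-H'\|\le\kappa^4\|\cS-\cS'\|_1$. From \eqref{eq:UV} and
\begin{equation*}
e^{tH}-e^{tH'}=\int_0^te^{(t-s)H}(H-H')e^{sH'}\,\dd s
\end{equation*}
it follows that $U$ and $V$ are bounded by $M$ and are $M\ell$-Lipschitz in $\cS$. By \eqref{eq:mono}, the symmetric matrix $D=VU^\top$ satisfies $\|D^{-1}\|\le\kappa$. So $U^{-1}=V^\top D^{-1}$ and $V^{-1}=U^\top D^{-1}$ are bounded by $\kappa M$, and $U^{-1}$ is $\kappa^2M^3\ell$-Lipschitz. Since $C^\top Q^{-1}$ is bounded by $\kappa^2$ and is $\kappa^3$-Lipschitz, one may take
\begin{equation*}
\lambda=\kappa M^2,\qquad L=3\kappa^4M^4\ell .
\end{equation*}
\end{remark}

\begin{remark}\label{rem:example}
No constant in \eqref{eq:main} serves all families at once. Take $n=m=r=1$, $B=C=0$, $x_0=1$, and all covariances equal to $1$. Let $A_\bs=0$, and let $A_\sigma=a>0$ for the other $N-1$ parameters. Then $\xh_\sigma(t)=e^{A_\sigma t}$ and $P_\sigma(t)=e^{-2A_\sigma t}$. As $N\to\infty$, all three estimators in \eqref{eq:est} tend to $e^{at}$, and $\E[\|\cS_\sigma-\cS_\bs\|_1]\to a$. Any constant valid for all $N$ therefore satisfies $c\ge(e^{aT}-1)/a$, which is unbounded in $a$ and in $T$. Letting $a\to0$ shows in addition that the mean deviation in \eqref{eq:main} cannot be raised to a power greater than one.
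\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} does not use that $\Sigma$ is finite or that the weights are equal. With the estimators defined by \eqref{eq:est}, it applies to any probability space $\Sigma$ and any measurable map $\sigma\mapsto\cS_\sigma\in\cK_\kappa$, with the same constant. All expectations exist, because the integrands are bounded continuous functions of $\cS_\sigma$.
\end{remark}

\section{Conclusion}

On a finite horizon, the Kalman filter of a time-invariant model is an explicit linear function of the data, with coefficients that depend smoothly on the model. For families in $\cK_\kappa$, this yields all three error bounds of \cite{KunS25} with one constant that is independent of the number of models. The same argument covers continuous parameter distributions supported in $\cK_\kappa$. Distributions with unbounded support and estimates that are uniform in $T$ are not treated here.

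\end{document}
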